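\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\reach}{reach}

\begin{document}

\begin{center}
\Large\bf Consistency of the graph estimator of the reach:\\ a short proof and a correction
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Fraiman and Moreno estimate the reach $r_0>0$ of a compact set from the shortest paths in an $\eps_n$-neighbourhood graph. Their main theorem asserts that the estimator eventually satisfies $r_0\le\hat r_n\le r_0/(1-\eps_n)$, and is therefore universally consistent. We show that the second inequality is false in general. It fails for the half-ellipse in their simulation study, and for other sets the convergence is arbitrarily slow. We give a short proof of a corrected theorem, based on a single empty ball. The first inequality and the consistency hold for every compact set, even if its reach is zero. The second inequality holds, with the smaller error $\mathcal O(\eps_n^2)$, whenever the reach is attained.
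\end{abstract}

\section{Introduction}

The reach of a compact set $M\subset\R^d$, introduced in \cite{fed59}, is the distance between $M$ and the set of points that have more than one nearest point in $M$. It is small when $M$ bends sharply or when two parts of $M$ nearly touch. For this reason, a lower bound on the reach is a common shape restriction in set estimation and manifold learning, and it is natural to estimate it from a sample $\X_n\subset M$.

For smooth manifolds, \cite{aa19} study an estimator based on tangent spaces. They also show that, without control of third derivatives, no estimator is uniformly consistent. An estimator based on the convexity defect function is given in \cite{ber22}, and rates that are optimal up to logarithms are obtained in \cite{abl22}. For general compact sets, \cite{cot22} constructs a convergent upper bound from the midpoints of pairs of sample points. In these works, the rates are slower when the reach is determined by curvature than when it is determined by a bottleneck.

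We are concerned with the estimator $\hat r_n$ of \cite{cfm}, hereafter CFM. It is obtained by plugging the distances in the $\eps_n$-neighbourhood graph into the metric characterization of the reach due to \cite{blw19}. Theorem 2 in CFM asserts the following. If $M$ is compact and geodesically convex, with reach $r_0>0$, and if $\eps_n\to0$ and $d_H(\X_n,M)/\eps_n^3\to0$, then
\begin{equation}\label{claim}
r_0\le\hat r_n\le\frac{r_0}{1-\eps_n}\qquad\text{for all $n$ large enough.}
\end{equation}
\emph{This statement cannot be proved as it stands, because its upper bound is false.} We prove the lower bound and the universal consistency under weaker hypotheses than those of CFM. We prove the upper bound when the reach is attained, and we show that without an additional hypothesis no rate at all can replace it.

The idea of the proof is as follows. If $z$ has two nearest points $a,b\in M$, at distance $\rho$, then the open ball of radius $\rho$ centred at $z$ contains no sample point. A path with short edges from $a$ to $b$ has to go around this ball, so it cannot be much shorter than the arc of radius $\rho$ joining them. This rules out, for large $n$, any given radius larger than $\rho$, and the infimum of these values $\rho$ is by definition the reach.

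The argument in CFM seeks instead to verify a geodesic inequality uniformly over all pairs of points of $M$. It uses both halves of the characterization in \cite{blw19}, a two-sided comparison of graph and geodesic distances adapted from \cite{bern00}, and estimates on the derivative of the arcsine near its singularity. Our upper bound uses one pair of points and none of these tools. Our lower bound follows the same route as in CFM. The comparison with an arc around an empty ball comes from \cite{blw19}, where it is applied to curves in $M$; here we apply it directly to the paths of the graph. The same ball is used, for midpoints, in the proof of Theorem 2 in \cite{cot22}.

Section \ref{defs} contains the definitions and two elementary facts about paths. The corrected result is Theorem \ref{main}, in Section \ref{est}. In Section \ref{norate} we prove that the convergence can be arbitrarily slow, and in Section \ref{examples} we examine the two sets used in the simulations of CFM. Theorems \ref{geo} and \ref{main} are proved in the Appendix, independently of the counterexamples.

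\section{Definitions and geometric results}\label{defs}

Throughout, $M\subset\R^d$ is compact and non-empty, $\|\cdot\|$ is the Euclidean norm, and $d(z,M)=\min_{x\in M}\|z-x\|$. We write $d_M(x,y)\in[0,\infty]$ for the infimum of the lengths of the curves in $M$ from $x$ to $y$. The set is called geodesically convex if this infimum is always finite and attained. By the Arzel\`a--Ascoli theorem, it is attained whenever it is finite.

\begin{defn}\label{defreach}
A point $z\in\R^d$ is \emph{medial} if it has at least two nearest points in $M$. The reach of $M$ is
$$r_0=\reach(M)=\inf\{d(z,M): z\text{ is medial}\}\in[0,\infty],$$
with $\inf\emptyset=\infty$. The reach is \emph{attained} if $d(z,M)=r_0$ for some medial point $z$. In that case $0<r_0<\infty$.
\end{defn}

In a circle of radius $r$, the shorter arc over a chord of length $t\le 2r$ has length
$$\phi_r(t)=2r\arcsin\Big(\frac t{2r}\Big)=t\,g\Big(\frac t{2r}\Big),\quad\text{where}\quad g(t)=\frac{\arcsin t}{t}=1+\frac{t^2}6+\frac{3t^4}{40}+\cdots.$$
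This series has non-negative coefficients, so
\begin{equation}\label{g}
1\le g\le\frac\pi2\quad\text{and}\quad g(s)-g(t)\ge\frac{s^2-t^2}6\quad\text{for }0\le t\le s\le1.
\end{equation}
One half of Theorem 1 in \cite{blw19} says that, for every finite $r$ with $0<r\le r_0$,
\begin{equation}\label{blw}
d_M(a,b)\le\phi_r(\|a-b\|)\quad\text{for all $a,b\in M$ with }\|a-b\|<2r.
\end{equation}
This is the only outside result used for Theorem \ref{main}, and it serves only for the lower bound. For completeness, we derive it from an inequality of Federer at the end of the Appendix.

\begin{defn}
Let $\X_n=\{X_1,\dots,X_n\}\subset M$, let $\delta_n=d_H(\X_n,M)=\max_{x\in M}d(x,\X_n)$, and let $\eps_n>0$. The graph $G_n$ has vertex set $\X_n$, and an edge of length $\|X-Y\|$ between $X$ and $Y$ whenever $\|X-Y\|\le\eps_n$. Its shortest-path distance is $d_{G_n}$, which is infinite between different components.
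\end{defn}

Part (i) of the next theorem is the sampling argument of \cite{bern00}. Part (ii) is the empty-ball estimate. Neither requires any regularity of $M$.

\begin{teo}\label{geo}\leavevmode
\begin{enumerate}
\item[(i)] If $4\delta_n\le\eps_n$, then $d_{G_n}(X,Y)\le(1+4\delta_n/\eps_n)\,d_M(X,Y)$ for all $X,Y\in\X_n$.
\item[(ii)] Let $a\ne b$ be nearest points in $M$ to a point $z$, let $\rho=d(z,M)$, and let $0<\eps<2\rho$. Every polygonal line from $a$ to $b$, with vertices in $M$ and sides of length at most $\eps$, has length at least
$$\Big(1-\frac{\eps^2}{4\rho^2}\Big)\phi_\rho(\|a-b\|).$$
\end{enumerate}
\end{teo}

\section{Estimation of the reach}\label{est}

Call a real number $r>0$ \emph{admissible} if
$$d_{G_n}(X,Y)\le(1+\eps_n^2)\,\phi_r(\|X-Y\|)\quad\text{for all $X,Y\in\X_n$ with }0<\|X-Y\|<2r.$$
The estimator of CFM is $\hat r_n=\sup\{r: r\text{ is admissible}\}\in(0,\infty]$.

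\begin{teo}\label{main}
Let $M\subset\R^d$ be any non-empty compact set, with reach $r_0\in[0,\infty]$. If $\eps_n\le1$ and $4\delta_n\le\eps_n^3$, then $\hat r_n\ge r_0$, and
\begin{equation}\label{finite}
\frac1{\hat r_n^2}\ge\frac1{\rho^2}-\Big(39+\frac3{\rho^2}\Big)\frac{\eps_n^2}{\ell^2}
\end{equation}
whenever some point at distance $\rho$ from $M$ has two nearest points $a,b\in M$ with $\|a-b\|=2\ell>0$. Consequently, if $\eps_n\to0$ and $\delta_n/\eps_n^3\to0$, then:
\begin{enumerate}
\item[(a)] $\hat r_n\ge r_0$ for all $n$ large enough, and $\hat r_n\to r_0$;
\item[(b)] if the reach is attained, then $\hat r_n=r_0+\mathcal O(\eps_n^2)$, and in particular \eqref{claim} holds.
\end{enumerate}
\end{teo}

For random samples, recall that $M$ is \emph{standard} with respect to a distribution $P_X$ on $M$ if there are $c,\lambda>0$ such that every ball of radius $t\le\lambda$ centred in $M$ has probability at least $ct^d$. For an iid sample from such a distribution, Theorem 3 in \cite{crc04} gives $\delta_n=\mathcal O((\log n/n)^{1/d})$ almost surely. Theorem \ref{main} then yields the following replacement for Corollary 1 in CFM.

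\begin{cor}
Let $X_1,X_2,\dots$ be iid with distribution $P_X$, whose support $M$ is compact and standard with respect to $P_X$. Let $\eps_n=\beta_n(\log n/n)^{1/(3d)}$, where $\beta_n\to\infty$ and $\eps_n\to0$. Then $\hat r_n\to r_0$ almost surely. If the reach is attained, then almost surely
$$\hat r_n-r_0=\mathcal O\Big(\beta_n^2\Big(\frac{\log n}n\Big)^{\frac2{3d}}\Big).$$
\end{cor}

\begin{rem}
The gap in the proof of \eqref{claim} in CFM is at the start of the argument for the upper bound. The aim there is to show $d_M(x,y)\le\phi_r(\|x-y\|)$ with $r=(1-\eps_n)\hat r_n$, and the pairs with $\|x-y\|<2r_0(1-\eps_n)$ are set aside on the grounds that $r_0\le\hat r_n$. For these pairs, \eqref{blw} gives the bound $\phi_{r_0}(\|x-y\|)$. But $\phi_r(t)$ is \emph{decreasing} in $r$, so this does not suffice when $r>r_0$. When the reach is determined by curvature, close pairs may be the only ones that detect it. Discarding them leads to a different quantity, the spherical distortion radius of \cite{abl22}.
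\end{rem}

\section{Non-existence of a universal rate}\label{norate}

In this section we show that part (a) of Theorem \ref{main} cannot be supplemented by any rate, even for standard sets. The reason is that the factor $1+\eps_n^2$ prevents the estimator from detecting curvature that is confined to a very short arc.

\begin{teo}\label{slow}
Let $\eps_n\to0$ and $\eta_n\to0$ be positive sequences. There is a compact, geodesically convex set $M\subset\R^2$ of reach $1$, standard with respect to its uniform distribution, such that for all samples with $\delta_n/\eps_n^3\to0$,
$$\hat r_n\ge1+\eta_n\quad\text{for all $n$ large enough.}$$
\end{teo}

The choice $\eta_n=\sqrt{\eps_n}$ contradicts both Theorem 2 and Corollary 1 in CFM.

\begin{proof}
For $h\in\mathcal C^2(\R)$, let $S_h(x,y)=(x,y+h(x))$ and $M_h=S_h(K)$, where $K=[-1,1]\times[-1,0]$. The map $S_h$ preserves area and is bi-Lipschitz on $K$, so $M_h$ is compact, geodesically convex and standard. We first check that
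\begin{equation}\label{shear}
|h''|\le k\quad\Longrightarrow\quad\reach(M_h)\ge1/k.
\end{equation}
Let $a=S_h(p)$ and $b=S_h(q)$ be distinct nearest points in $M_h$ to a point $z$. The curve $s\mapsto S_h(p+s(q-p))$, $0\le s\le1$, lies in $M_h$, so its initial velocity $v$ satisfies $\langle z-a,v\rangle\le0$. By Taylor's formula, $\|b-a-v\|\le k\|b-a\|^2/2$. Hence
$$\tfrac12\|b-a\|^2=\langle z-a,b-a\rangle\le\langle z-a,b-a-v\rangle\le\tfrac k2\|z-a\|\,\|b-a\|^2,$$
which proves \eqref{shear}.

Now put
$$t_n=\frac{\eps_n^2}4,\qquad k_n=\frac1{(1+t_n)(1+\eta_n)},\qquad\kappa(x)=1-\sup_n\,(1-k_n)\min\Big\{1,\frac{|x|}{t_n}\Big\}.$$
Since $k_n\to1$, the supremum is a uniform limit of finite maxima, so $\kappa$ is continuous. Also, $\kappa$ is even, $0\le\kappa\le\kappa(0)=1$, and $\kappa(x)\le k_n$ for $|x|\ge t_n$. Define $f$ by $f''=\kappa$ and $f(0)=f'(0)=0$, and take $M=M_f$.

By \eqref{shear}, $\reach(M)\ge1$. For $c>1$, the squared distance from $(0,c)$ to $(x,f(x))$ is $c^2-(c-1)x^2+o(x^2)$, which is less than $c^2$ for small $x\ne0$. So the nearest points to $(0,c)$ lie off the vertical axis, and by symmetry $(0,c)$ is medial. Letting $c\downarrow1$, we get $\reach(M)=1$.

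Fix $n$, let $r=1+\eta_n$, and define $h$ by $h''=\min\{\kappa,k_n\}$ and $h(0)=h'(0)=0$. By \eqref{shear}, $M_h$ has reach at least $(1+t_n)r$. The function $f''-h''$ takes values in $[0,1]$ and vanishes for $|x|\ge t_n$, so $|f'-h'|\le t_n$. Thus $S_{h-f}$, which maps $M$ onto $M_h$, and its inverse $S_{f-h}$ are both $(1+t_n)$-Lipschitz. Let $X,Y\in\X_n$ with $\|X-Y\|<2r$, and let $X',Y'$ be their images in $M_h$. Applying \eqref{blw} to $M_h$,
$$d_M(X,Y)\le(1+t_n)\,d_{M_h}(X',Y')\le(1+t_n)\,\phi_{(1+t_n)r}\big((1+t_n)\|X-Y\|\big).$$
The right-hand side equals $(1+t_n)^2\phi_r(\|X-Y\|)$. Since
$$(1+4\delta_n/\eps_n)(1+t_n)^2=1+\eps_n^2/2+o(\eps_n^2),$$
Theorem \ref{geo}(i) shows that $1+\eta_n$ is admissible for all $n$ large enough.
\end{proof}

\section{Two examples}\label{examples}

We now turn to the sets used in Section 5 of CFM. In both examples, $\eps_n\to0$ and the samples are arbitrary subject to $\delta_n/\eps_n^3\to0$.

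\subsection{Example 1: the annulus}

The only medial point of a closed annulus in the plane is its centre. The reach is therefore the inner radius, and it is attained. By Theorem \ref{main}, \eqref{claim} holds and the error is $\mathcal O(\eps_n^2)$.

\subsection{Example 2: the half-ellipse}

Let $M$ be the curve $P(t)=(\cos t,\frac12\sin t)$, $|t|\le\pi/2$, which has reach $r_0=1/4$. We show that, for all $n$ large enough,
\begin{equation}\label{ell}
\hat r_n\ge\frac{r_0}{\sqrt{1-5\eps_n/2}}>\frac{r_0}{1-\eps_n}.
\end{equation}
Thus \eqref{claim} fails for an analytic curve, and for every permitted choice of $\eps_n$.

Let $X=P(m-u)$ and $Y=P(m+u)$ be sample points, with $0<u\le\pi/2$, and put $w=\sin u$. The speed $\sigma=\|P'\|$ satisfies $\sigma(t)^2=(5-3\cos2t)/8\ge1/4$, and $\|X-Y\|=2w\sigma(m)\ge w$. By the Cauchy--Schwarz inequality and the bound $0\le1-\sin(2u)/(2u)\le2u^2/3$,
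$$d_M(X,Y)^2\le2u\int_{m-u}^{m+u}\sigma^2=4u^2\Big[\sigma(m)^2+\frac{3\cos2m}8\Big(1-\frac{\sin2u}{2u}\Big)\Big]\le4u^2\sigma(m)^2(1+u^2).$$
Since $u=wg(w)$, the ratio $Q=d_M(X,Y)/\|X-Y\|$ satisfies $Q^2\le g(w)^2+w^2g(w)^4$.

The series $g(w)^2=1+\frac13w^2+\frac8{45}w^4+\cdots$ has non-negative coefficients. So the inequalities $g(w)^2\le1+\frac13w^2+\frac14w^4$ and $g(w)^4\le1+w^2$ hold on $[0,3/5]$ if they hold at $w=3/5$, and they do because $g(3/5)^2<1.151$. Therefore
$$Q^2\le1+\tfrac43w^2+\tfrac54w^4\qquad\text{if }w\le3/5.$$
Let $\lambda=1-5\eps_n/2$ and $r=1/(4\sqrt\lambda)$. Take $n$ so large that $\lambda\ge0.99$, which gives $2r\le3/5$ and $\frac{128}{45}\lambda^2\ge\frac{11}4$. If $\|X-Y\|<2r$, then $w\le3/5$, and $A=g(\|X-Y\|/(2r))$ satisfies
$$A^2\ge g(2\sqrt\lambda\,w)^2\ge1+\tfrac43\lambda w^2+\tfrac{11}4w^4.$$
Subtracting, and maximizing over $w^2$,
$$Q^2-A^2\le\tfrac{10}3\eps_nw^2-\tfrac32w^4\le\tfrac{50}{27}\eps_n^2.$$
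As $A\ge1$, we obtain $Q\le(1+\frac{25}{27}\eps_n^2)A$, that is, $d_M(X,Y)\le(1+\frac{25}{27}\eps_n^2)\phi_r(\|X-Y\|)$. Since $4\delta_n/\eps_n=o(\eps_n^2)$, Theorem \ref{geo}(i) shows that $r$ is admissible for all $n$ large enough. This proves \eqref{ell}.

In this example, \eqref{finite} gives the exact order of the error. For $0<t\le\pi/2$, the point $(\frac34\cos t,0)$ has the two nearest points $P(\pm t)$, with $\ell=\frac12\sin t$ and $\rho^2=\frac1{16}+\frac34\ell^2$. Choosing $\ell^2=\eps_n$ gives $\hat r_n\le1/4+\mathcal O(\eps_n)$, which matches \eqref{ell} up to a constant factor in the error.

\section{Concluding remarks}

The estimator of CFM is universally consistent, and this needs neither positive reach nor geodesic convexity. Consistency at $r_0=0$ does not conflict with the result in CFM that one cannot consistently decide whether the reach is zero, since $\hat r_n$ is always positive.

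The rate in \eqref{claim} requires an additional hypothesis. Attainment of the reach is sufficient; we do not claim that it is necessary. For other sets, a rate can be read from \eqref{finite} by letting the medial point depend on $n$, as in Example 2. Finally, CFM conjecture that every consistent estimator of the reach can be made to converge arbitrarily slowly by a suitable choice of the set. Theorem \ref{slow} confirms this for $\hat r_n$, but does not address other estimators.

\section*{Appendix}

In the proofs we write $\eps=\eps_n$ and $\delta=\delta_n$.

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
Since $4\delta/\eps\le\eps^2\le1$, Theorem \ref{geo}(i) and \eqref{blw} show that every $r\in(0,r_0)$ is admissible. Hence $\hat r_n\ge r_0$.

For \eqref{finite}, we must show that every admissible $r$ satisfies
\begin{equation}\label{goal}
\frac{\ell^2}{\rho^2}-\frac{\ell^2}{r^2}\le\Big(39+\frac3{\rho^2}\Big)\eps^2.
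\end{equation}
Note that $\ell\le\rho$. The left-hand side is at most $\eps^2/\rho^2$ if $\ell\le\eps$, and at most $2\eps^2$ if $r\le(1+\eps^2)\rho$. So we may assume that $\eps<\ell$, which gives $\delta<\ell\eps^2$, and that
$$t:=(1+\eps^2)\frac\ell r<s:=\frac\ell\rho\le1.$$
Take $X,Y\in\X_n$ within distance $\delta$ of $a$ and $b$, respectively. Then $0<\|X-Y\|\le2\ell(1+\eps^2)=2rt<2r$. By admissibility, $X$ and $Y$ are joined in $G_n$ by a path of length at most $2\ell(1+\eps^2)^2g(t)$. Add the segments $[a,X]$ and $[Y,b]$ to this path, apply Theorem \ref{geo}(ii), and divide by $2\ell$. As $(1+\eps^2)^2\le1+3\eps^2$, we get
$$\Big(1-\frac{\eps^2}{4\rho^2}\Big)g(s)\le\eps^2+(1+3\eps^2)\,g(t).$$
By \eqref{g},
$$s^2-t^2\le6\big(g(s)-g(t)\big)\le6\Big(1+\frac{3\pi}2+\frac\pi{8\rho^2}\Big)\eps^2\le\Big(36+\frac3{\rho^2}\Big)\eps^2.$$
Since $\ell<r$, we have $t^2\le\ell^2/r^2+3\eps^2$, and \eqref{goal} follows.

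Letting $n\to\infty$ in \eqref{finite} gives $\limsup_n\hat r_n\le d(z,M)$ for every medial point $z$. By Definition \ref{defreach}, $\limsup_n\hat r_n\le r_0$, which proves (a). For (b), take $\rho=r_0$ in \eqref{finite}.
\end{proof}

\subsection*{Proof of Theorem \ref{geo}}

\begin{proof}
(i) Let $X\ne Y$ be joined by a curve in $M$ of finite length $L$. Cut it into $\lceil2L/\eps\rceil$ arcs of length at most $\eps/2$, and replace each interior cut point by a sample point within distance $\delta$. Consecutive points are then at distance at most $\eps/2+2\delta\le\eps$, so they define a path in $G_n$. There are fewer than $2L/\eps$ interior cut points, and each replacement adds at most $2\delta$ to the length. Hence $d_{G_n}(X,Y)\le L+4\delta L/\eps$.

(ii) A point $x=(1-\lambda)p+\lambda q$ of a side $[p,q]$ satisfies
$$\|x-z\|^2=(1-\lambda)\|p-z\|^2+\lambda\|q-z\|^2-\lambda(1-\lambda)\|p-q\|^2\ge\rho^2-\eps^2/4.$$
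So, as $x$ runs along the line at unit speed, the unit vector $(x-z)/\|x-z\|$ moves at speed at most $(\rho^2-\eps^2/4)^{-1/2}$. It must travel at least the angle between $a-z$ and $b-z$, which is $\phi_\rho(\|a-b\|)/\rho$. The length of the line is therefore at least $(1-\eps^2/(4\rho^2))^{1/2}\phi_\rho(\|a-b\|)$, which implies the stated bound.
\end{proof}

\subsection*{Proof of inequality \eqref{blw}}

This inequality is known, and so is the method of repeated bisection; see \cite{blw19} and \cite{ili23}. We use Theorem 4.8(7) in \cite{fed59}: if $0<r\le\reach(M)$ and $m$ has a unique nearest point $p\in M$, then
\begin{equation}\label{fed}
\langle m-p,q-p\rangle\le\frac{\|m-p\|\,\|q-p\|^2}{2r}\qquad\text{for all }q\in M.
\end{equation}

\begin{proof}
Let $0<\|a-b\|=2\ell<2r$, let $p$ be the nearest point in $M$ to $m=(a+b)/2$, and let $h=\|m-p\|\le\ell$. Then
$$\|a-p\|^2+\|b-p\|^2=2\ell^2+2h^2\le4\ell^2<4r^2.$$
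So $\|a-p\|=2r\sin u$ and $\|b-p\|=2r\sin v$, with $u,v\ge0$ and $u+v<\pi/2$. Adding \eqref{fed} for $q=a$ and $q=b$ gives $2h^2\le2h\ell^2/r$. Hence $h\le\ell^2/r<\ell$, and in particular $p\ne a,b$.

If $h>0$, then \eqref{fed} says that $\angle apm\ge\pi/2-u$ and $\angle mpb\ge\pi/2-v$. Since $m\in[a,b]$, it follows that $\angle apb\ge\pi-u-v$, which is also true if $h=0$. By the law of cosines,
$$\|a-b\|^2\ge4r^2\big(\sin^2u+\sin^2v+2\sin u\sin v\cos(u+v)\big)=4r^2\sin^2(u+v).$$
Equivalently, $\phi_r(\|a-p\|)+\phi_r(\|p-b\|)\le\phi_r(\|a-b\|)$.

Both new distances are at most $\ell+h\le\theta\|a-b\|$, where $\theta=(1+\ell/r)/2<1$. After $j$ rounds of bisecting every side, we obtain a polygonal line from $a$ to $b$ with vertices in $M$ and sides of length at most $2\ell\theta^j$. Its length is at most $\phi_r(\|a-b\|)$, because $t\le\phi_r(t)$. By the Arzel\`a--Ascoli theorem, a subsequence of these lines converges to a curve in $M$ from $a$ to $b$, whose length satisfies the same bound.
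\end{proof}

\end{document}
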